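# Extracting Fairness: Indecision, Imbalance, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Ilvento, Rothblum, and Sur extract a coarse similarity metric from an oracle that accepts fair classifiers and rejects those that separate too many similar individuals. Their procedure queries all $2^n$ classifiers of an $n$-person universe, and they ask for an efficient one. We determine when exhaustive search can be avoided. The answer depends on the oracle's *indecision* $\gamma$, the width of the range of costs, just below its tolerance $\delta$, in which it may answer either way.

For one fair partition with equal sides, the query complexity jumps at an explicit threshold $\gamma\approx\delta^2$. Above the threshold we find the exact exponent, which approaches that of exhaustive search as $\delta\to0$. Below it the exponent is close to zero, and as $\gamma\to0$ the complexity is $e^{(1+o(1))\gamma n/(2\delta)}$ up to polynomial factors.

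For many fair partitions, we prove a lower bound and give an algorithm whose running time matches it, up to polynomial factors and a constant in the exponent. No separation between the partitions is needed. Even with no indecision, a 50/50 partition can hide a 51/49 partition from every subexponential procedure.

## 1 Introduction

Individual fairness asks that similar people receive similar treatment [DHPRZ], and the main obstacle to using it is obtaining the similarity metric. Dwork, Ilvento, Rothblum, and Sur [DIRS] propose to obtain one from an expert who only approves or disapproves of whole classifiers. Their expert is a *weak oracle* holding a set $\mathcal T$ of truly fair classifiers. It accepts these, and it rejects any classifier whose *transportation cost* from every $t\in\mathcal T$ exceeds $\delta$. This cost is the fraction of pairs that $t$ treats alike and the classifier separates.

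The extraction procedures of [DIRS] begin by trying every classifier, and efficient extraction is left as a direction for future work. Some restriction on the oracle is clearly needed, since an oracle that accepts only $\mathcal T$ leaves nothing to do but guess. Suppose, then, that the expert really does tolerate small costs, and accepts whenever the cost is at most $\delta-\gamma$. How small must $\gamma$ be for this to help?

At first sight it never helps, because the neighborhood of a fair classifier is an exponentially small target. But the transportation cost is asymmetric. Treating everyone alike is free, and making a few exceptions is cheap. Let $t\in\{\pm1\}^n$ have equal sides, and single out $xn$ individuals on whom $t$ has mean $y$. The cost is

$$x(1-x)-x^2y^2. \tag{1}$$

The oracle therefore tolerates slightly more exceptions when they resemble one another. We show that this signal, which comes from the unbalanced classifiers discarded in [DIRS], governs the complexity of extraction. Near the acceptance boundary $x\approx\delta$, the signal is at most about $\delta^2$, and the complexity jumps when $\gamma$ passes that value. Among polynomially many random sets the signal reaches order $(\log n)/n$, and this is the threshold for polynomial time.

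**Interpretability.** It is argued in [DIRS] that a judge who can recognize unfair classifiers can be made to reveal a metric. Our lower bounds limit that argument. A judge with tolerance $10^{-3}$, whose cutoff is reliable to within $0.2\%$ of that tolerance, may have to be shown $2^{0.988n}$ classifiers.

**Related Work.** The closest work is [DIRS], whose statements we cite by their arXiv numbers. We know of no earlier query bounds in terms of indecision. Ilvento [I] and Gillen *et al.* [GJKR] learn metrics efficiently from richer feedback about particular individuals.

Dinur and Nissim [DN] reconstruct one vector from noisy subset sums. See [DSSU] for the trade-off between noise and queries, and [MN, FMN] for recent geometric versions. For one partition with substantially unequal sides our signal is nearly linear, and our exponent $\gamma^2n$ parallels that trade-off. In general the signal is quadratic, it is mixed across many hidden vectors, and only one bit is returned.

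Our lower bounds hide a random bipartition behind answers that do not depend on it. This is the method of Feige, Mirrokni, and Vondrák [FMV], used for inexact oracles by Horel and Singer [HS]. The exponent above our threshold is the covering exponent familiar from searching with Hamming balls [KKN+]. Our anchors isolate one of $k$ linear forms by conditioning on a moderate correlation with it, as Gaitonde and Mossel [GM] do for regression with self-selection. Their setting has passive samples and a separation assumption, and their running time is exponential in $k$.

**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 discusses the assumptions.

## 2 Definitions

The universe $\mathcal X$ has $n$ individuals. Fix $0<\delta\le1/100$. Implicit constants may depend on $\delta$, and $n$ is sufficiently large. We write $H$ for binary entropy in bits.

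A classifier is a vector $c\in\{\pm1\}^n$, with sides $c^+$ and $c^-$. Its mean is $\mu_c$ and its *bias* is $|\mu_c|$. It is *even* if $\mu_c=0$. A classifier and its flip $-c$ describe the same partition. We write $r(t,c)=\langle t,c\rangle/n$, and $c_S$ for the classifier equal to $-1$ exactly on $S$.

The transportation cost $\mathcal C(t\to c)$ is the number of unordered pairs with $t_i=t_j$ and $c_i\ne c_j$, divided by $n^2/2$. (Dividing by $\binom n2$, as in [DIRS], only rescales the parameters by $1-1/n$.) The number of these pairs is $\frac18\sum_{i,j}(1+t_it_j)(1-c_ic_j)$, so

$$4\,\mathcal C(t\to c)=1-\mu_c^2+\mu_t^2-r(t,c)^2. \tag{2}$$

Equation (1) is a special case. Changing one label of $c$ changes the cost by at most $2/n$.

Following [DIRS], $c$ is *$\delta$-faithful* to $t$ if $\mathcal C(t\to c)\le\delta$, and *$\delta$-balanced* if both its sides have more than $\sqrt{2\delta}\,n$ members. Throughout, $\mathcal T$ is a nonempty set of $4\delta$-balanced classifiers. We take it to be closed under flips, which changes no cost.

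**Definition 2.1 (Indecision).** Let $0\le\gamma\le\delta$. An *oracle for $\mathcal T$ with indecision $\gamma$* is a deterministic function of a classifier $c$ that

1. accepts if $\mathcal C(t\to c)\le\delta-\gamma$ for some $t\in\mathcal T$;
2. rejects if $\mathcal C(t\to c)>\delta$ for all $t\in\mathcal T$.

Each such oracle is $\delta$-weak in the sense of [DIRS]. The case $\gamma=\delta$ is their model, with flips and constant classifiers accepted. We defer the role of contexts to Section 6.

**Definition 2.2 (Extraction).** A randomized procedure *extracts* $\mathcal T$ if, with probability at least $2/3$, it outputs a list of $\delta$-balanced classifiers such that

1. each listed classifier is $\delta$-faithful to some $t\in\mathcal T$;
2. each $t\in\mathcal T$ has a listed classifier $\delta$-faithful to it.

This gives the error bounds of [DIRS, Theorem 3.2], as the next lemma shows. Call $c$ *near* $t$ if its Hamming distance from $t$ or $-t$ is less than $\sqrt{\delta/2}\,n$.

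**Lemma 2.3.** *Let $c$ be $\delta$-balanced and $\delta$-faithful to $t\in\mathcal T$. After possibly flipping $c$, it errs on at most $\frac12(\tau-\sqrt{\tau^2-2\delta})n$ members of each side of $t$, where $\tau n$ is the size of that side. Moreover, $c$ is near $t$.*

*Proof.* Suppose $c$ gives its minority label to $xn$ members of the side. Then $x\tau\le2x(\tau-x)\le\delta$. This gives the stated bound on $x$, and also $x\le\delta/\tau<\sqrt{2\delta}/4$. The majority labels on the two sides differ, since otherwise $c$ would not be $\delta$-balanced. ∎

**Sampling.** We use three standard facts.

**Fact A** [H]. A sum of $j$ draws without replacement from numbers in an interval of length $b$ deviates from its mean by at least $y$ with probability at most $2e^{-2y^2/(jb^2)}$.

**Fact B.** Let $S$ be a union of independent uniform subsets, of prescribed sizes, of disjoint ground sets. For $g\neq0$, the sum $\sum_{i\in S}g_i$ deviates from its mean by at least $y\|g\|_2$ with probability at most $4e^{-y^2}$.

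Indeed, the indicators of $S$ are negatively associated, so Hoeffding's inequality holds for nonnegative weights [DR]. Apply it to the positive and negative parts $g^\pm$, with deviations $y\|g^\pm\|_2/\sqrt2$.

**Fact C** (method of types [CT]). In a set of size $N$, fix a subset of size $aN$ and draw a uniform subset of size $bN$. Each possible intersection size $(ab+v)N$ has probability $e^{-NI(v)+O(\log N)}$, where $I(v)$ is the mutual information, in nats, of the resulting $2\times2$ table.

Here $I(0)=I'(0)=0$, and $I''$ is the sum of the reciprocals of the four cell frequencies. Hence, for $a,b\in[\kappa,1-\kappa]$ and $0\le v\le\kappa^2/2$, a deviation of at least $vN$ in a specified direction has probability

$$\exp\Big(-\frac{Nv^2(1+O_\kappa(v))}{2a(1-a)b(1-b)}+O_\kappa(\log N)\Big). \tag{3}$$

## 3 Main Contributions

**One even partition.** For even $n$, let $\mathsf Q(n,\gamma)$ be the number of queries needed, in the worst case, to extract $\mathcal T=\{\pm t\}$ with $t$ even from an oracle with indecision $\gamma$. Define $p,q\in[0,1/2]$ by

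$$p(1-p)=\delta,\qquad q(1-q)=\delta-\gamma .$$

**Theorem 3.1.**

*(a) If $p^2\le\gamma\le\delta$, then $\mathsf Q(n,\gamma)=2^{(1-H(q))n\pm O(\log n)}$.*

*(b) If $\gamma<p^2$ is fixed, then $\mathsf Q(n,\gamma)\le2^{H(p)n+O(\log n)}$.*

*(c) For each $\zeta\in(0,1)$ there are $\gamma_0,C>0$ such that, for all $\gamma\le\gamma_0$,*

$$n^{-C}e^{(1-\zeta)\gamma n/(2\delta)}\le\mathsf Q(n,\gamma)\le n^{C}e^{(1+\zeta)\gamma n/(2\delta)}.$$

For example, take $\delta=10^{-3}$. At $\gamma=10^{-6}$, extraction takes at most $2^{0.012n}$ queries. At $\gamma=1.01\times10^{-6}$, it takes at least $2^{0.988n}$.

**Many partitions.** Suppose now that $\mathcal T$ comprises at most $k$ partitions, all with biases in $[\alpha,\beta]$. The procedure is given $k,\alpha,\beta,\gamma$. Indecision and the spread of the biases combine into one quantity,

$$\Delta=\sqrt{\beta^2+4\gamma}-\alpha .$$

**Theorem 3.2.**

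*(a) $\mathcal T$ can be extracted in time $(nk)^{O(1)}e^{O(\Delta^2n)}$.*

*(b) Let $\alpha\le\beta$ be biases of $4\delta$-balanced classifiers, and let $k\ge n+1$. Extraction requires at least $\frac14e^{\delta\Delta^2n/8}$ queries. The same bound holds for $k=1$ if $\alpha=\beta$, and for $k=2$ if $\alpha=0$.*

Thus, for polynomially bounded $k$ as in (b), polynomial-time extraction is possible if and only if $\Delta=O(\sqrt{(\log n)/n})$. Three cases illustrate the result.

| Fair partitions | Complexity, up to polynomial factors | Efficient exactly when |
|---|---|---|
| All even | $e^{\Theta(\gamma n)}$ | $\gamma=O((\log n)/n)$ |
| All of one constant bias $\beta>0$ | $e^{\Theta(\gamma^2n)}$ | $\gamma=O(\sqrt{(\log n)/n})$ |
| Biases in $[\alpha,\beta]$, with $\gamma=0$ | $e^{\Theta((\beta-\alpha)^2n)}$ | $\beta-\alpha=O(\sqrt{(\log n)/n})$ |

**Conclusion.** Efficient extraction needs an oracle with a very consistent cutoff, and fair classifiers that divide the population in nearly the same proportions. These two conditions also suffice, however the fair classifiers overlap.

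## 4 Lower Bounds

Each construction compares the true oracle with a *null oracle* $\mathcal O_0$ that does not depend on the hidden classifier. The bounds hold even if Definition 2.2 is weakened by replacing "$\delta$-faithful to" with "near".

**Lemma 4.1.** *Let $t$ be uniform among the classifiers of mean $\beta$, assumed to be $4\delta$-balanced. Fix a set $U$ of at most $n$ classifiers, possibly empty. Suppose oracles $\mathcal O_t$ satisfy $\Pr_t[\mathcal O_t(c)\ne\mathcal O_0(c)]\le\pi$ for every $c$. Then a procedure that extracts $\pm U\cup\{\pm t\}$ from each $\mathcal O_t$ needs at least $1/(2\pi)$ queries.*

*Proof.* Suppose it uses fewer. Fix its coins and run it on $\mathcal O_0$, stopping at the query limit. Let $c^*$ be the first listed classifier that is near no member of $U$, if there is one. With probability at least $1/2$, the run on $\mathcal O_t$ is identical.

A fixed classifier is within distance $\sqrt{2\delta}\,n$ of $\pm t$ with probability at most

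$$2(n+1)\,2^{(H(\sqrt{2\delta})-H(2\sqrt{2\delta}))n}=2^{-\Omega(n)}.$$

So, with probability $1-o(1)$, neither $c^*$ nor any member of $U$ is that close to $\pm t$.

For such $t$ the list from the null run is incorrect. A correct list has a member near $t$, which is then near no member of $U$, so $c^*$ exists. But $c^*$ is near no fair classifier. The success probability is therefore at most $1/2+o(1)$. ∎

**One even partition.** Let $\mathcal O_0$ accept $c$ exactly when $1-\mu_c^2\le4\delta$. Let $\mathcal O_t$ accept when $\mathcal O_0$ does or when $\mathcal C(t\to c)\le\delta-\gamma$. By (2), $\mathcal O_t$ is an oracle for $\{\pm t\}$ with indecision $\gamma$. Writing $m=|\mu_c|$ and $r=|r(t,c)|$, the two oracles differ only if

$$m<1-2p\quad\text{and}\quad m^2+r^2\ge1-4\delta+4\gamma=(1-2q)^2. \tag{4}$$

*Proof of the lower bound in Theorem 3.1(a).* Assume (4). Up to signs, the means of $c$ on the two sides of $t$ are $r+m$ and $r-m$, so $r\le1-m$. If $m\ge1/2$, then

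$$m^2+r^2\le m^2+(1-m)^2<(1-2p)^2+4p^2\le1-4\delta+4\gamma,$$

contradicting (4). Hence $m<1/2$. Now $m^2+(1-m)^2\ge m^2+r^2\ge0.96$ forces $m\le0.04$ and $r^2\ge0.95$.

The mutual information between $t$ and $c$ is $I=\frac12[\phi(r+m)+\phi(r-m)]-\phi(m)$, where

$$\phi(x)=\Big(1-H\big(\tfrac{1+x}2\big)\Big)\ln2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

In the series for $I-\phi(\sqrt{r^2+m^2})$, the $j$th numerator is

$$\sum_{i=1}^{j-1}\left[\binom{2j}{2i}-\binom ji\right]r^{2j-2i}m^{2i}-m^{2j}.$$

For $j=1$ this is $-m^2$. For $j\ge2$, keeping only $i=1$ shows that it is at least $(2j(j-1)-1)r^{2j-2}m^2\ge0$. The first three terms give

$$I-\phi\big(\sqrt{r^2+m^2}\big)\ge m^2\Big(-\frac12+\frac{r^2}4+\frac{11r^4}{30}\Big)\ge0 .$$

Thus $I\ge\phi(1-2q)=(1-H(q))\ln2$. By Fact C, summed over the at most $n+1$ possible tables, (4) has probability at most $n^{O(1)}2^{-(1-H(q))n}$. Apply Lemma 4.1. ∎

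*Proof of the lower bound in Theorem 3.1(c).* Put $s=1-m^2$. Condition (4) implies $s>4\delta$ and $r^2\ge s-4(\delta-\gamma)\ge s\gamma/\delta$. Apply (3) with $a=1/2$, $b(1-b)=s/4$, and $v=\frac14\sqrt{s\gamma/\delta}$. The probability of (4) is at most $n^{O(1)}e^{-(1-O(\sqrt\gamma))\gamma n/(2\delta)}$, and Lemma 4.1 finishes the proof. ∎

**General biases.** We use one construction for $\alpha=\beta$, and another in which known fair classifiers mask an unknown one.

*Proof of Theorem 3.2(b).* Let $t$ be uniform of mean $\beta$. For a nonconstant query $c$, put $m=\mu_c$, $s=1-m^2$, $r=r(t,c)$, and $z=r-\beta m$. The smaller side of $c$ has at most $sn/2$ members, and $z$ is a centered sum over that side with terms in an interval of length $4/n$. By Fact A,

$$\Pr[|z|\ge y]\le2e^{-y^2n/(4s)}. \tag{5}$$

All the oracles below accept the constant classifiers.

*The case $\alpha=\beta$.* We may assume $\gamma>0$. Let $\mathcal O_0$ accept exactly when $s(1+\beta^2)\le4\delta-2\gamma$. Let $\mathcal O_t$ copy $\mathcal O_0$ unless Definition 2.1, for $\{\pm t\}$, forces the other answer. By (2),

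$$4\mathcal C(t\to c)=s(1+\beta^2)-(r^2-\beta^2m^2).$$

A disagreement therefore requires $2\gamma<|r^2-\beta^2m^2|\le|z|(2\beta+|z|)$. Since $\Delta(2\beta+\Delta)=4\gamma$, this forces $|z|>\Delta/2$. By (5), its probability is at most $2e^{-\Delta^2n/16}$.

*The general case.* Let $U$ consist of the cyclic shifts of a classifier of mean $\alpha$. The average of $r(u,c)$ over the shifts is $\alpha m$, so some $u\in U$ has $r(u,c)^2\ge\alpha^2m^2$. If $\alpha=0$, a single even classifier has this property, and we use it alone.

Let $\mathcal O_0$ accept exactly the classifiers $\delta$-faithful to a member of $U$. Let $\mathcal O_t$ also accept when $\mathcal C(t\to c)\le\delta-\gamma$. This is an oracle for $\pm U\cup\{\pm t\}$ with indecision $\gamma$.

If $\mathcal O_0$ rejects $c$, then (2) gives $s(1+\alpha^2)>4\delta$, and so $s>2\delta$. If $\mathcal O_t$ accepts the same $c$, then $s+\beta^2-r^2<s(1+\alpha^2)-4\gamma$. Writing $B=\sqrt{\beta^2+4\gamma}$, we obtain

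$$r^2>G:=\beta^2m^2+s(B^2-\alpha^2).$$

Since $G\le B^2$,

$$|z|\ge\sqrt G-\beta|m|\ge\frac{s(B^2-\alpha^2)}{2B}\ge\frac{s\Delta}2 .$$

By (5), this has probability at most $2e^{-s\Delta^2n/16}\le2e^{-\delta\Delta^2n/8}$. In both cases Lemma 4.1 gives the claim. ∎

**Remark 4.2.** The symmetrized cost $\mathcal C(t\to c)+\mathcal C(c\to t)=(1-r(t,c)^2)/2$ is the easier case in [DIRS]. For efficiency it is the harder one. An oracle for this cost accepts only classifiers near $t$. Lemma 4.1, with a null oracle that always rejects, then gives a $2^{\Omega(n)}$ lower bound for one partition even when $\gamma=0$.

## 5 Extraction Algorithms

We first treat the two sides of the jump.

*Proof of the upper bound in Theorem 3.1(a).* Query uniformly random even classifiers and output the first one accepted. Acceptance is forced within distance $qn$ of $t$. With $j=\lfloor qn/2\rfloor$, a query lands there with probability at least $\binom{n/2}{j}^2/\binom n{n/2}\ge n^{-O(1)}2^{-(1-H(q))n}$. ∎

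*Proof of Theorem 3.1(b).* Let $w$ be the least even integer exceeding $pn$, and query $c_S$ for every $S$ of size $w$. Output any even $t'$ to which all accepted queries are $\delta$-faithful. The true $t$ is one such classifier.

Flip $t'$ so that its distance $d$ from $t$ is at most $n/2$, and suppose $d>pn$. Since $d$ is even, $d\ge w$. The sets $t^+\cap t'^-$ and $t^+\cap t'^+$ have sizes $d/2$ and $(n-d)/2$, so we can form $S$ from $w/2$ members of each. By (1),

$$\mathcal C(t\to c_S)=\delta-p^2+O(1/n)\le\delta-\gamma,\qquad \mathcal C(t'\to c_S)>\delta.$$

Thus $c_S$ was accepted, contradicting the choice of $t'$. So $d\le pn$, and $\mathcal C(t\to t')=\frac dn(1-\frac dn)\le\delta$. ∎

**Informal Description of the Tournament.** Take a random ordering of the individuals, and add them to the set of exceptions one at a time until the oracle objects. Orderings that last longer have prefixes that lean further towards one side of a fair partition. We hold many contests between orderings and count who appears in the winning prefixes.

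There are two difficulties. First, different winners may lean towards different partitions, or opposite sides of the same one. We prevent this by starting every ordering with a common *anchor* that already leans one way. Second, the oracle can use its indecision to choose the winners. We show that it has too few choices to distort the count.

Fix a constant $\eta>0$, sufficiently small in terms of $\delta$. Implicit constants do not depend on $\eta$ unless marked $O_\eta$. Let $x_0\in[\delta/2,2\delta]$ solve $x_0(1-x_0)(1+\alpha^2)=\delta$, and put

$$w=\lfloor(x_0-\eta)n\rfloor,\qquad w'=\lceil(x_0+\eta)n\rceil.$$

For an ordering $P$ of $\mathcal X$, let $P_\ell$ be the set of its first $\ell$ members.

> **Algorithm 1: Tournament$(A,\sigma)$.** The input is a set $A$ of size $\lfloor\eta^2n\rfloor$ and a number $\sigma>0$. Put $L=\sigma^2n$ and $M=\lceil e^L\rceil$.
>
> 1. In each of $n$ rounds, draw $M$ independent uniform orderings that begin with $A$.
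> 2. The *score* of $P$ is the least $\ell\in[w,w']$ for which $c_{P_\ell}$ is rejected, or $w'+1$ if there is none.
> 3. In each round, choose a *winner* $P$ of highest score and give one vote to each member of $P_w\setminus A$.
> 4. Sort $\mathcal X\setminus A$ by decreasing votes. Query $c_S$ for every initial segment $S$, and list those that are accepted and $\delta$-balanced.

The running time is $n^{O(1)}e^{O(L)}$, with $O(n^2e^L)$ queries. The list always satisfies condition 1 of Definition 2.2.

For $u\in\mathcal T$, write $\bar u=u-\mu_u\mathbf 1$ and $z_u(S)=-\frac2n\sum_{i\in S}\bar u_i$. With $m=1-2|S|/n$, equation (2) becomes

$$4\mathcal C(u\to c_S)=1-m^2+\mu_u^2-(\mu_um+z_u(S))^2. \tag{6}$$

Fix $t\in\mathcal T$ with $\mu_t\ge0$, and put $e_u=\|\bar t-\bar u\|_2/\sqrt n$.

**Definition 5.1 (Anchor).** A set $A$ of size $\lfloor\eta^2n\rfloor$ is a *$\sigma$-anchor for $t$* if $\lambda:=z_t(A)\ge\sigma/\eta$ and

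$$z_t(A)-z_u(A)\ge\lambda e_u^2/4-\eta\sigma\qquad\text{for all }u\in\mathcal T.$$

**Lemma 5.2.** *Suppose $A$ is a $\sigma$-anchor for $t$, and*

$$\sqrt{\ln(nk)/n}\le\eta\sigma,\qquad\beta-\alpha\le\eta\sigma,\qquad\gamma\le\eta\sigma(\alpha+\lambda). \tag{7}$$

*With probability at least $1-1/(nk)$, Tournament$(A,\sigma)$ lists a classifier $\delta$-faithful to $t$.*

*Proof.* Note that $\lambda\le4\eta^2$, $\sigma\le\eta\lambda$, and $L\ge\eta^{-2}\ln(nk)$.

*Step 1: no other fair classifier gets far ahead of $t$.* Since $z_u(\mathcal X)=0$, we have $\mathbb E z_u(P_\ell)=\theta_\ell z_u(A)$ and $\mathbb E[z_t(P_\ell)\mid P_w]=\rho_\ell z_t(P_w)$, where

$$\theta_\ell=\frac{n-\ell}{n-|A|},\qquad\rho_\ell=\frac{n-\ell}{n-w}.$$

Both factors lie in $[1/2,1]$ for $\ell\in[w,w']$. Consider the inequalities

$$|z_t(P_\ell)-\theta_\ell\lambda|\le3\sigma, \tag{8}$$

$$z_t(P_\ell)-z_u(P_\ell)\ge\theta_\ell\big(z_t(A)-z_u(A)\big)-3\sigma e_u, \tag{9}$$

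$$|z_t(P_\ell)-\rho_\ell z_t(P_w)|\le8\sqrt\eta\,\sigma. \tag{10}$$

Each fails with probability at most $4e^{-9L/4}$. For (8) and (9), use Fact B with coefficient norms at most $2/\sqrt n$ and $2e_u/\sqrt n$. For (10), use Fact A with at most $3\eta n$ draws. Hence, except with probability $O(n^2ke^{-5L/4})$, they hold for all sampled orderings, all $\ell\in[w,w']$, and all $u\in\mathcal T$. Assume this through Step 2.

By (9) and the anchor property,

$$z_t(P_\ell)-z_u(P_\ell)\ge\frac{\lambda e_u^2}8-3\sigma e_u-\eta\sigma\ge-\frac{18\sigma^2}\lambda-\eta\sigma\ge-19\eta\sigma.$$

As $\mathcal T$ is closed under flips, this and (8) give

$$|z_u(P_\ell)|\le z_t(P_\ell)+19\eta\sigma,\qquad\lambda/4\le z_t(P_\ell)\le2\lambda. \tag{11}$$

*Step 2: the winner nearly maximizes $z_t$.* By (6), (7), and (11), the cost of $c_{P_\ell}$ from any $u\in\mathcal T$ is $x(1-x)(1+\alpha^2)+O(\eta^2)$, where $x=\ell/n$. The main term has derivative at least $1/2$ in this range, and $\gamma=O(\eta^2)$. So $c_{P_w}$ is accepted and $c_{P_{w'}}$ is rejected, and every score lies in $(w,w']$.

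Let $P$ be the winner of a round, and let $P'$ be any ordering in that round, with score $\ell$. Since $c_{P'_\ell}$ was rejected, $\mathcal C(t\to c_{P'_\ell})>\delta-\gamma$. Since $c_{P_{\ell-1}}$ was accepted, $\mathcal C(u\to c_{P_\ell})\le\delta+2/n$ for some $u\in\mathcal T$. With $m=1-2\ell/n\ge1/2$, put

$$r'=\mu_tm+z_t(P'_\ell),\qquad r=|\mu_um+z_u(P_\ell)|.$$

Subtracting the two instances of (6) and using (7), we obtain

$$r'^2-r^2\le(\beta^2-\alpha^2)+4\gamma+8/n\le(2+4+1)\,\eta\sigma(\alpha+\lambda).$$

By (11), $r'\ge(\alpha+\lambda)/4$, so $r'-r\le28\eta\sigma$. By (7) and (11), $r\le\mu_tm+z_t(P_\ell)+20\eta\sigma$. Hence $z_t(P'_\ell)-z_t(P_\ell)\le48\eta\sigma$, and (10) yields

$$z_t(P'_w)-z_t(P_w)\le2(48\eta\sigma+16\sqrt\eta\,\sigma)\le40\sqrt\eta\,\sigma. \tag{12}$$

*Step 3: few orderings can win.* Put $N=n-|A|$, $S=t^-\setminus A$, $a=|S|/N$, and $b=(w-|A|)/N$. Then $a,b\in[\delta/4,1-\delta/4]$. Define

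$$Y(P)=|P_w\cap S|-abN,\qquad y_*=\sqrt{2a(1-a)b(1-b)NL}=\Theta(\sigma n).$$

For a uniform ordering beginning with $A$, (3) gives

$$\Pr[Y\ge y]=\exp\big(-(y/y_*)^2L+O(\eta L)\big)\qquad(0\le y\le y_*).$$

At $y=(1-\sqrt\eta)y_*$ this is at least $e^{-L+\sqrt\eta L}$. So every round contains an ordering with $Y\ge(1-\sqrt\eta)y_*$, except with probability $n\exp(-e^{\sqrt\eta L})$.

The difference $z_t(P_w)-4Y(P)/n$ is the same for all orderings. By (12), outside the failure events already counted, every winner satisfies

$$Y\ge y_1:=(1-\sqrt\eta)y_*-10\sqrt\eta\,\sigma n=(1-O(\sqrt\eta))y_*\ge y_*/2.$$

Call an ordering *eligible* if $Y\ge y_1$. A uniform ordering is eligible with probability at most $e^{-L+O(\sqrt\eta L)}$.

*Step 4: every choice of eligible winners gives a good count.* Fix $S'\subseteq\mathcal X\setminus A$ with $|S'|=|S|$ and $d:=|S\setminus S'|>\delta n/16$. If $S'$ is an initial segment in the final sorting, then the winners satisfy

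$$\sum_{\text{rounds}}\big(|P_w\cap(S\setminus S')|-|P_w\cap(S'\setminus S)|\big)\le0. \tag{13}$$

Fix in advance the index of one ordering in each round. Condition only on the values of $Y$ for these $n$ orderings, and suppose all are eligible. Their intersections with $S$ and with $\mathcal X\setminus(A\cup S)$ are independent uniform subsets of prescribed sizes. Each term of (13) has mean

$$dY\Big(\frac1{|S|}+\frac1{N-|S|}\Big)\ge\frac{2dy_*}n .$$

Apply Fact B to $n$ disjoint copies of the universe, with squared coefficient norm $2dn$. The conditional probability of (13) is at most $4e^{-2dy_*^2/n}=e^{-\Omega(nL)}$.

Now take a union bound over $S'$ and over the $M^n$ choices of indices. The probability that some eligible choice satisfies (13) is at most

$$2^nM^n\,e^{-nL+O(\sqrt\eta\,nL)}\,e^{-\Omega(nL)}=e^{-\Omega(nL)},$$

because $\eta$ is small. The three failure probabilities sum to less than $1/(nk)$.

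Outside these failures, the initial segment of size $|S|$ defines a classifier within distance $\delta n/8+|A|\le\delta n/4$ of $t$. It is $\delta$-balanced and has cost at most $\delta/2\le\delta-\gamma$, so it is listed. ∎

Anchors can be found by guessing.

**Lemma 5.3.** *Suppose the first two inequalities of (7) hold and $\sigma\le\eta^6$. A uniform set of size $\lfloor\eta^2n\rfloor$ is a $\sigma$-anchor for $t$ with probability at least $e^{-O_\eta(\sigma^2n)}$.*

*Proof.* The quantity $z_t(A)$ is $4/n$ times the deviation of $|A\cap t^-|$ from its mean. Choose a possible value $\lambda\in[\sigma/\eta,2\sigma/\eta]$. By Fact C with $\kappa=\eta^2/2$, it occurs with probability $e^{-O_\eta(\sigma^2n)}$. Condition on this value.

The probability that $i\in A$ is now an affine function of $t_i$. Hence $\mathbb Ez_u(A)=\lambda\langle\bar t,\bar u\rangle/\|\bar t\|_2^2$, and

$$\mathbb E[z_t(A)-z_u(A)]=\lambda\,\frac{e_u^2+\mu_u^2-\mu_t^2}{2(1-\mu_t^2)}\ge\frac{\lambda e_u^2}2-\frac{\eta\sigma}2.$$

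Here we used $|\mu_u^2-\mu_t^2|\le2\eta\sigma$ and $1-\mu_t^2\ge\sqrt\delta\ge2\lambda$.

By Fact B, the deviation from this mean exceeds $6\eta\sigma e_u$ with probability at most $4e^{-9\eta^2\sigma^2n}\le4(nk)^{-9}$. Finally,

$$6\eta\sigma e_u\le\frac{\lambda e_u^2}4+\frac{36\eta^2\sigma^2}\lambda\le\frac{\lambda e_u^2}4+\frac{\eta\sigma}2.$$

A union bound over $u\in\mathcal T$ completes the proof. ∎

*Proof of Theorem 3.2(a).* Set $\sigma=(\Delta+\sqrt{\ln(nk)/n})/\eta$. If $\sigma>\eta^6$, query every classifier and list those that are accepted and $\delta$-balanced. This takes time $e^{O_\eta(\sigma^2n)}$.

Otherwise, run Tournament$(A,\sigma)$ for $\lceil e^{C\sigma^2n}\rceil$ independent uniform sets $A$, and output the union of the lists. For a large constant $C=C(\eta)$, Lemma 5.3 shows that each partition receives an anchor, except with probability $k\exp(-e^{\sigma^2n})=o(1)$. The first two conditions of (7) hold by the choice of $\sigma$, since $\beta-\alpha\le\Delta$. The third holds because $4\gamma\le\Delta(\Delta+2\alpha)\le\eta\sigma(\lambda+2\alpha)$.

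By Lemma 5.2, all the partitions are recovered with probability $1-o(1)$. In both cases the time is $e^{O_\eta(\sigma^2n)}=(nk)^{O_\eta(1)}e^{O_\eta(\Delta^2n)}$, and $\eta$ depends only on $\delta$. ∎

**Intuition for the Sharp Exponent.** For one even partition, we spend almost the whole budget on finding a classifier with a small constant correlation with $t$. This supplies an anchor of constant strength, after which the tournament costs only $n^{O(1)}e^{O(\gamma^2n)}$.

*Proof of the upper bound in Theorem 3.1(c).* Increasing $\gamma$ only enlarges the class of oracles. At the price of a polynomial factor, we may therefore assume $\gamma\ge C_1(\ln n)/n$ for a large constant $C_1=C_1(\delta,\zeta)$.

Choose an integer $h$ for which $s=4\frac hn(1-\frac hn)$ lies in $[4\delta+\zeta\gamma,\,4\delta+2\zeta\gamma]$. Query $c_S$ for

$$M_0=\big\lceil e^{(1+\zeta)\gamma n/(2\delta)}\big\rceil$$

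independent uniform sets $S$ of size $h$. By (2), acceptance implies $r(t,c_S)^2\ge\zeta\gamma$, and it is forced when $r(t,c_S)^2\ge(4+2\zeta)\gamma$. For small $\gamma_0$ and large $C_1$, (3) gives the latter event probability at least $e^{-(1+3\zeta/4)\gamma n/(2\delta)}$. The expected number of accepted samples is then at least $n^3$, so with probability $1-o(1)$ at least $n^2$ are accepted.

Let $F$ be the set of even $u$ with $r(u,c_S)^2\ge\zeta\gamma$ for every accepted sample. Then $t\in F$. Put $J=\lceil16/(\zeta\delta)\rceil$, and choose a maximal $F_0\subseteq F$ whose members have pairwise correlations at most $1/J$ in absolute value. We claim that $|F_0|<J$ with probability $1-o(1)$.

Fix even $u_1,\dots,u_J$ with such correlations. Every signed sum $g=\sum_i\pm u_i$ has mean zero and $\|g\|_2^2\le2Jn$. If $r(u_i,c_S)^2\ge\zeta\gamma$ for all $i$, then some signed sum has $|\sum_{j\in S}g_j|\ge Jn\sqrt{\zeta\gamma}/2$. By Fact B, one sample does this with probability at most

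$$2^{J+2}e^{-J\zeta\gamma n/8}\le\frac1{2M_0}.$$

The probability that $n^2$ samples do so is at most $2^{-n^2}$. A union bound over the at most $2^{Jn}$ tuples proves the claim.

By maximality, some $u\in\pm F_0$ has $r(t,u)>1/J$. For each of the fewer than $2J$ members $u$ of $\pm F_0$, draw a uniform $A\subseteq u^-$ of size $\lfloor\eta^2n\rfloor$ and run the tournament with

$$\sigma=\max\big\{J\gamma/\eta^3,\ \eta^{-1}\sqrt{(\ln n)/n}\big\}.$$

Output the union of the lists.

For the correlated $u$ we have $\mathbb Ez_t(A)=2|A|\,r(t,u)/n$, so Fact A gives $\lambda\ge\eta^2/J$ with probability $1-o(1)$. For small $\gamma_0$ this implies $\lambda\ge\sigma/\eta$. The remaining anchor inequality is immediate for the two members $\pm t$ of $\mathcal T$, and (7) holds with $k=1$ and $\alpha=\beta=0$. Lemma 5.2 gives correctness.

The tournaments use at most $n^{O_{\eta,\zeta}(1)}e^{J^2\gamma^2n/\eta^6}$ queries, which is within the stated bound when $\gamma_0$ is small. ∎

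## 6 Discussion on Assumptions

**Contexts.** In [DIRS] a query is a valid (context, classifier) pair. Our lower bounds apply directly: take one context, under which every classifier is valid. Our upper bounds count tests of whether a classifier is accepted in some context. They apply to pairs when the analyst can supply a suitable context, as in the case of a single known one. They do not reduce the cost of searching for contexts.

**Separation.** Our algorithms do not use the quadrant condition of [DIRS, Assumption 5.1(2)]. When it holds, distinct partitions are more than $2\sqrt{2\delta}\,n$ apart. By Lemma 2.3, discarding duplicates at distance less than $\sqrt{2\delta}\,n$, up to flips, then leaves exactly one classifier per partition.

The hard instances with one partition satisfy all of Assumption 5.1. Those with several partitions satisfy it with probability $1-o(1)$ if we shift a random classifier and $(1-\beta)^2/4$ exceeds $2\sqrt{2\delta}$ by a constant. This is because each quadrant has expected size at least $(1-\beta)^2n/4-1$ and is exponentially concentrated, by the bounded differences inequality for permutations. Conditioning on this event does not affect Lemma 4.1.

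**The guarantee.** Besides its error bounds, [DIRS, Theorem 3.2] asserts one-sided inclusions between the recovered and true sides. Our algorithms do not provide these, and our lower bounds hold without requiring them.

**What remains.** We have not determined the exact exponent at a fixed $\gamma\in(0,p^2)$. The sharp constant in Theorem 3.1(c) concerns queries only, since computing $F$ takes exponential time. The polynomial in Theorem 3.2(a) has a large degree that depends on $\delta$.
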